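# The Online Non-Uniform Buy-at-Bulk Problem with Stochastic Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Online Non-Uniform Buy-at-Bulk problem (OBB) in undirected graphs with costs on the edges. In it, $n$ pairs of terminals with arbitrary demands arrive one at a time and must be routed immediately. In adversarial order its competitive ratio, as a function of $n$, is $\Theta(n)$. We prove that the ratio is $\Theta(\log^2 n)$ in random order, and $\Theta(\log n)$ when the requests are drawn independently from known distributions. With unit demands the random order ratio is $\Theta(\log n)$. Our algorithms use the sample-and-augment technique with an offline subroutine. The $\mathrm{O}(\log^2 n)$ bound is attained in polynomial time with the offline algorithm of Gholami and Hajiaghayi, while the two $\mathrm{O}(\log n)$ bounds use exact offline solutions. The lower bounds have a single sink and use graphs of exponential size. For known distributions we also give a polynomial-time $\mathrm{O}(1)$-competitive algorithm for Online Connected Facility Location.

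**Keywords:** Online Algorithms, Competitive Analysis, Buy-at-Bulk, Connected Facility Location, Random Order, Sample-and-Augment.

## 1 Introduction

We first recall the problems and input models that lead to our results.

The Connected Facility Location problem (CFL) asks for a network with two kinds of links. Access links join clients to facilities, and each client pays for its own. Core links join the facilities to a root, and are paid for once, at $M$ times their length. The CFL has constant ratio approximation algorithms [2]. San Felice, Williamson and Lee [1] introduced its online version (OCFL) and gave an $\mathrm{O}(\log^2 n)$-competitive algorithm. The ratio was later reduced to $\mathrm{O}(\log n)$ [3, 4], matching the lower bound for Online Steiner Tree [5]. The paper [1] also proposes studying sample-and-augment when the input comes from a known distribution.

In the Non-Uniform Buy-at-Bulk problem (BB) the two kinds of payment need not be proportional. Each edge has a cost, paid once, and an unrelated length, paid by each unit of demand that crosses it. A request is any pair of vertices with a positive demand. Up to a constant factor, this captures a separate monotone subadditive cost function on each edge (see [12]). The single-sink case, called Cost-Distance, has $\mathrm{O}(\log n)$-approximations [6, 7]. For arbitrary pairs, Chekuri et al. [9] obtained ratio $\mathrm{O}(\log^4 n)$, and Gholami and Hajiaghayi [10] recently obtained $\mathrm{O}(\log n)$.

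The online version of the BB is the OBB. Meyerson [11] gave a polylogarithmic competitive ratio for one sink, and Ene et al. [12] gave one for arbitrary pairs. The bound in [12] depends on the size of the graph and on the spread of the demands. Some such dependence is necessary in adversarial order. Widely spread demands simulate the Priority Steiner Tree problem [14], whose online version has ratio $\Omega(n)$ [13].

Two stochastic models weaken the adversary. In *random order*, Online Facility Location has a constant ratio [16], while Online Steiner Tree still has ratio $\Theta(\log n)$ [15]. With a *known distribution*, Garg et al. [15] obtain constant ratios for Steiner tree, Steiner forest and facility location. For the BB, the closest earlier work is by Charikar and Karagiozova [8], whose offline algorithm inserts requests greedily in random order. Its ratio is $\exp(\mathrm{O}(\sqrt{\log n\log\log n}))$, times a factor logarithmic in the spread of the demands. We are not aware of an earlier ratio for the OBB with arbitrary demands, in either model, that is polylogarithmic in $n$ alone.

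**Our Contributions.** We determine the competitive ratio of the OBB, as a function of $n$, in both models. Let $\alpha$ be the ratio of any offline algorithm for the BB.

- *Random order.* We give an $\mathrm{O}((\alpha+\log n)\log n)$-competitive algorithm and a lower bound of $\Omega(\log^2 n)$ (Theorems 2 and 5). Using [10], the optimal order $\log^2 n$ is attained in polynomial time.
- *Known distributions.* We give an $\mathrm{O}(\alpha\log n)$-competitive algorithm that needs only one sample from each distribution, and a lower bound of $\Omega(\log n)$ that holds for identical distributions (Theorems 1 and 6).
- *Unit demands.* In random order the bounds become $\mathrm{O}(\alpha\log n)$ and $\Omega(\log n)$ (Theorems 3 and 5; this lower bound was known [15]). With known distributions and a single sink the ratio is $\mathrm{O}(\alpha)$, and the same proof gives a constant ratio for the OCFL (Theorem 4).

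The $\mathrm{O}(\alpha\log n)$ bounds are tight for $\alpha=1$, that is, when running time is unrestricted. The lower bounds hold for randomized algorithms with unrestricted running time.

Our algorithms follow the sample-and-augment technique of Gupta, Kumar, Pál and Roughgarden [17]. As in [15], they buy a solution for a sample and attach the real requests to it. The difficulty is that the ends of a real request may be near sample terminals that the solution does not join by a short route. So we also link the sample terminals to hubs, at every distance scale. A packing argument and a girth argument show that few sample requests fail to find a short route through the hubs. These arguments come from [18, 19], and a related packing appears in [10].

We must then show that few *real* requests fail. We pair each real request with a sample request, as in [21], and would like to apply the sampling argument of Karger, Klein and Tarjan [20]. It does not apply directly, because the offline solution depends on the whole sample. Our construction lets that solution influence each scale through only one bit per failure. Guessing these bits, in the spirit of Occam's razor bounds [22], loses only a constant factor.

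## 2 Problem Definitions

The BB is given by a connected undirected graph $G=(V,E)$, costs $c:E\to R_{\ge0}$, lengths $\ell:E\to R_{\ge0}$, and a sequence $D$ of requests. A request $q=(s,t,w)$ has ends $s,t\in V$ and demand $w=w_q>0$. A solution chooses a simple $s$–$t$ path $P_q$ for each request and costs

$$c\Big(\bigcup_{q\in D}P_q\Big)+\sum_{q\in D}w_q\,\ell(P_q)\ .$$

The two terms are its *buying cost* and its *routing cost*.

In the OBB the graph is known, and $P_q$ must be chosen irrevocably when $q$ arrives. Our algorithms also buy edges in advance. We charge them for these edges even if no path uses them, which can only overestimate their cost.

In the *random order model* an adversary fixes a multiset of requests, which arrive in uniformly random order. Our algorithms do not need to know their number. The competitive ratio compares $E[\mathrm{ALG}]$ with $\mathrm{OPT}$.

In the *known distribution model* the $i$-th request is drawn independently from a distribution $\pi_i$, and $\pi_1,\dots,\pi_n$ are known. The ratio compares $E[\mathrm{ALG}]$ with $E[\mathrm{OPT}]$. Our algorithms use only one independent sample from each $\pi_i$.

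In the OCFL we have a metric $d$, facility opening costs, a root $r$ that is an open facility, and a factor $M\ge1$. Each client is assigned on arrival to an open facility, and the open facilities are kept connected by a tree. We pay the opening costs, the assignment distances, and $M$ times the length of the tree.

## 3 Notation and Definitions

We use the following notation.

- $n=|D|\ge 2$, and logarithms have base 2.
- compBB is a deterministic offline algorithm with ratio at most $\alpha$ on instances with at most $n$ requests. Exhaustive search has $\alpha=1$. By [10, Theorem 1.1], for rational inputs with arbitrary positive demands there is a polynomial-time choice with $\alpha=\mathrm{O}(\log n)$.
- $\mathrm{OPT}(D)=B^*+R^*$ is the optimal offline cost, divided into buying and routing cost.
- $\sigma$ is a positive integer parameter.
- $\rho_q$ is the shortest path distance in $G$ under the edge weights $c+\sigma w_q\ell$.
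- To serve $q$ *greedily* is to choose a path $P$ minimizing $w_q\ell(P)$ plus the cost of the edges of $P$ not yet bought.

## 4 The Online BB Algorithm

The algorithm serves every request greedily. Its other purchases are made by a procedure Prepare, which receives a sequence $D'$ of sample requests.

For each *level* $j\in\mathbb{Z}$ the procedure keeps a set of *hubs* $H_j\subseteq V$ and an unweighted graph $F_j$ on $H_j$. These form the *state*, which is initially empty. A request $q=(s,t,w)$ is *covered at level $j$* if one of the following holds:

1. $\rho_q(s,t)\le 2^j$;
2. there are hubs $u,v\in H_j$, possibly equal, with $\rho_q(s,u)\le2^j$ and $\rho_q(t,v)\le2^j$, that are joined by a path of at most $\sigma$ edges in $F_j$.

```
Data: sample D', parameter σ, current state
run compBB on D' with all demands multiplied by σ;
buy the edges of its solution;
let λ_q be the length of the path that it gives to q;
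for q = (s,t,w) in D', by non-increasing demand (ties by position) do
    for each level j at which q is not covered do
        if σ·w·λ_q ≤ 2^j then                        (length test)
            for z = s and then z = t do
                if no u in H_j has ρ_q(z,u) ≤ 2^j then add z to H_j;
                u_z ← the oldest u in H_j with ρ_q(z,u) ≤ 2^j;
                buy a ρ_q-shortest path from z to u_z;
            end
            add the edge {u_s, u_t} to F_j;
        end
    end
end
```
**Algorithm 1:** The procedure Prepare.

The levels do not interact, and the offline solution affects the state only through the length test.

Only polynomially many levels need to be simulated. If $2^j\ge\rho_q(s,t)$, then $q$ is covered. If $2^j$ is below the smallest positive edge cost, then level $j$ buys only free edges, and omitting it changes no greedy choice. So, apart from compBB, the running time is polynomial in the size of the input.

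**Known distributions.** Let $D'$ contain one sample from each $\pi_i$. Call Prepare once, with $\sigma=2\lceil\log 2n\rceil$, before the first request.

**Random order.** Let the block $D_p$ consist of the requests in positions $2^p,\dots,2^{p+1}-1$. Let $\sigma_p$ be the least power of two that is at least $2(p+2)$. Just before serving the first request of $D_{p+1}$, empty the state and call Prepare on $D_p$ with $\sigma=\sigma_p$. Bought edges are always kept.

### 4.1 Analysis of the Online BB Algorithm

Consider one call of Prepare. Let $B'$ be the buying cost of the solution of compBB, and let $R'=\sum_{q\in D'}w_q\lambda_q$. Let $A_j$ be the number of requests of $D'$ that are not covered at level $j$ when they are processed, and define

$$\Phi=\sum_{j\in\mathbb Z}2^jA_j\ .$$

An update at level $j$ buys two paths, each of cost at most $2^j$. So the call spends at most $B'+2\Phi$.

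Let $\mathrm{price}(q)$ be the cost of serving $q$ greedily when only the edges bought by this and earlier calls are available for free. Further purchases can only reduce this cost. Our first lemma relates prices to coverage.

**Lemma 1.** *Consider the state at some moment of the call, between two requests. Suppose it was built, with the current $\sigma$, by requests of demand at least $w_q$. Let $J$ be the set of levels at which $q$ is not covered in this state. Then $\mathrm{price}(q)\le5\sum_{j\in J}2^j$.*

*Proof.* We first show that $\mathrm{price}(q)\le5\cdot2^j$ if $q=(s,t,w)$ is covered at level $j$. Since $\sigma\ge1$, buying and using a path costs $q$ at most its weight under $c+\sigma w\ell$. This settles the first kind of coverage.

For the second kind, the paths from $s$ to $u$ and from $v$ to $t$ cost at most $2\cdot2^j$ together. An edge of $F_j$ added by a request $q'$ corresponds to a bought walk between its ends. This walk consists of the offline path of $q'$ and the two paths from the ends of $q'$ to their hubs. By the length test, its length is at most

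$$\lambda_{q'}+\frac{2\cdot2^j}{\sigma w_{q'}}\le\frac{3\cdot2^j}{\sigma w_{q'}}\le\frac{3\cdot2^j}{\sigma w}\ .$$

So routing $q$ along at most $\sigma$ such walks costs at most $3\cdot2^j$.

The request is covered at all large levels. If it is covered at arbitrarily small levels, its price is zero. Otherwise let $k$ be the least level at which it is covered. Then $\sum_{j\in J}2^j\ge\sum_{j<k}2^j=2^k$, and the lemma follows. □

Next we bound $\Phi$. This bound involves no randomness.

**Lemma 2.** *Suppose that $m$ requests are processed in order of non-increasing demand, starting from the empty state, with a fixed $\sigma\ge2\log2m$. Suppose they have a solution with buying cost at most $B$ and routing cost at most $R$. Then*

$$\Phi\le\sigma\,(2R'+32R+16B)\ .$$

*The requests may be spread over several calls, in which case $\Phi$ and $R'$ are summed over these calls.*

*Proof.* Let $P^*_q$ be the path of $q$ in the given solution. Fix a level $j$. Call $q$ *long* if $\sigma w_q\lambda_q>2^j$, and *far* if $\sigma w_q\ell(P_q^*)>2^j/4$. Let $\mathrm{long}_j$ and $\mathrm{far}_j$ count these requests.

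An uncovered request that is not long adds an edge to $F_j$. Either an end of this edge is a new hub, or its ends were more than $\sigma$ apart in $F_j$. The ends are distinct, since otherwise the request would have been covered. Hence $F_j$ is simple and has no cycle with at most $\sigma+1$ edges.

A graph with $N$ vertices and more than $2N$ edges has a subgraph of minimum degree at least 3, and therefore a cycle with fewer than $2\log N$ edges [23]. As $|H_j|\le2m$, we obtain

$$A_j\le\mathrm{long}_j+|E(F_j)|\le\mathrm{long}_j+2|H_j|\ . \tag{1}$$

Far requests create at most $2\,\mathrm{far}_j$ hubs. Let $n_j$ be the number of other hubs. To bound it, view each edge of $G$ as a segment along which its cost and length are spread uniformly.

Let the hub $z$ be created by a request $q$ that is not far. Since $q$ was uncovered, $c(P_q^*)+\sigma w_q\ell(P^*_q)>2^j$, and so $c(P^*_q)>2^j/4$. Assign to $z$ an initial piece of $P_q^*$ that starts at $z$ and has cost exactly $2^j/4$.

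We claim that these pieces are disjoint. Suppose that the piece of $z$ meets the piece of an older hub $z'$, created by $q'$ (possibly $q'=q$). Then there is a $z$–$z'$ path of cost at most $2^j/2$ and length at most $\ell(P^*_q)+\ell(P^*_{q'})$. Using $w_q\le w_{q'}$,

$$\rho_q(z,z')\le 2^j/2+\sigma w_q\ell(P_q^*)+\sigma w_{q'}\ell(P^*_{q'})\le2^j\ .$$

So $z$ would not have become a hub, which proves the claim.

It follows that $n_j\le\min\{2m,\,4B/2^j\}$. In particular, $n_j=0$ when $2^j>4B$. The levels with $2^j\le2B/m$ contribute at most $8B$ to $\sum_j2^jn_j$. At most $\log2m+1$ levels remain, and each contributes at most $4B$. Thus

$$\sum_j2^jn_j\le(4\log2m+12)B\le8\sigma B\ . \tag{2}$$

Summing a geometric series for each request gives

$$\sum_j2^j\,\mathrm{long}_j\le2\sigma R'\ ,\qquad\sum_j2^j\,\mathrm{far}_j\le8\sigma R\ . \tag{3}$$

By (1), $A_j\le\mathrm{long}_j+4\,\mathrm{far}_j+2n_j$. The lemma now follows from (2) and (3). □

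We now pass from the sample to the requests that Prepare has not seen.

**Lemma 3.** *Let Prepare be called in a fixed state on a random sequence $D'=(a_1,\dots,a_m)$, and let $b_1,\dots,b_{m'}$ be further random requests, with $m'\le m$. Assume that:*

*(i) for each $i\le m'$, exchanging $a_i$ and $b_i$ preserves the joint distribution of all these requests;*

*(ii) the initial state is empty, or it was built with the same $\sigma$ and all demands, old and new, are equal.*

*Then $E\big[\sum_i\mathrm{price}(b_i)\big]\le25\,E[\Phi]$.*

*Proof.* By (i), we may draw the requests and then exchange each pair according to an independent fair coin. Condition on the values before the exchanges, so that only the coins are random. Coin $i$ decides which member of pair $i$ is a *sample* request and which is *real*. The requests $a_i$ with $i>m'$ are always sample requests.

List all $m+m'$ requests by non-increasing demand. Break ties by index, and within a pair in a fixed way. The list does not depend on the coins, and Prepare processes the sample requests in list order.

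Fix a level $j$ and scan the list, updating $H_j$ and $F_j$ at the sample requests as Prepare does. Call a request *exposed* if it is not covered at level $j$ when the scan reaches it. There are $A_j$ exposed sample requests. Let $U_j$ be the number of exposed real requests. By (ii) and the order of the list, Lemma 1 applies to each real request at the moment it is reached. Hence

$$\sum_i\mathrm{price}(b_i)\le5\sum_j2^jU_j\ . \tag{4}$$

It remains to show that $E[U_j]\le5E[A_j]$.

Among the pairs with an exposed member, let $X$ count those whose first exposed member is real, and let $Y$ count the others. Each pair has one real member, so

$$U_j\le X+Y\ ,\qquad Y\le A_j\ . \tag{5}$$

Define a *blind scan* in the same way, except that each length test is replaced by a new independent fair bit. Let $\tilde X$ and $\tilde Y$ be its counts. The blind scan makes no use of compBB. Moreover, a covered request leaves the state unchanged, whether it is real or not. So the coin of a pair can be tossed at the moment when its first exposed member is reached.

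Each such toss multiplies $(3/2)^{\tilde X}(1/2)^{\tilde Y}$ by $3/2$ or by $1/2$, with equal probability given the past. Therefore

$$E\big[(3/2)^{\tilde X}(1/2)^{\tilde Y}\big]=1\ . \tag{6}$$

Now fix all the coins. The true scan performs exactly $A_j$ length tests. With probability $2^{-A_j}$, the first $A_j$ bits equal the outcomes of these tests, and then the two scans coincide. Keeping only this event in (6) gives

$$E\big[(3/2)^X\,2^{-Y-A_j}\big]\le1\ .$$

By Jensen's inequality and (5),

$$E[X]\log(3/2)\le E[Y+A_j]\le2E[A_j]\ .$$

Since $\log(3/2)>1/2$, we have $E[X]\le4E[A_j]$. By (5), $E[U_j]\le5E[A_j]$, as required. □

The three lemmas give both of our general upper bounds.

**Theorem 1.** *In the known distribution model, with arbitrary demands and one sample from each distribution, $E[\mathrm{ALG}]\in\mathrm{O}(\alpha\log n)\,E[\mathrm{OPT}(D)]$.*

*Proof.* The $i$-th sample and the $i$-th request can be exchanged, so Lemma 3 applies. Multiplying demands by $\sigma$ multiplies the optimum by at most $\sigma$, so $B'+\sigma R'\le\alpha\sigma\,\mathrm{OPT}(D')$. Applying Lemma 2 with an optimal solution for $D'$,

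$$\begin{aligned}E[\mathrm{ALG}]&\le E[B'+27\Phi]\\&\le E\big[54(B'+\sigma R')+864\,\sigma\,\mathrm{OPT}(D')\big]\\&\le(54\alpha+864)\,\sigma\,E[\mathrm{OPT}(D)]\ ,\end{aligned}$$

where the last step uses that $D'$ and $D$ have the same distribution. □

**Theorem 2.** *In the random order model, with arbitrary demands,*

$$E[\mathrm{ALG}]\in\mathrm{O}((\alpha+\log n)\log n)\,\mathrm{OPT}(D)\ .$$

*In particular, with the algorithm of [10] as compBB, we obtain a deterministic polynomial-time $\mathrm{O}(\log^2n)$-competitive algorithm.*

*Proof.* Prepare is called on $D_0,\dots,D_{P-1}$, where $P=\lfloor\log n\rfloor$. We index the quantities of each call by $p$. Let $\bar\sigma=\sigma_{P-1}=\mathrm{O}(\log n)$.

Condition on the blocks before $D_p$, and split $D_{p+1}$ by position into two parts of at most $|D_p|$ requests each. Exchanging two positions preserves a uniformly random order, so Lemma 3 applies to each part. Serving $D_{p+1}$ thus has expected cost at most $50E[\Phi_p]$. The first request of the input costs at most $\mathrm{OPT}(D)$. Hence

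$$E[\mathrm{ALG}]\le\mathrm{OPT}(D)+\sum_{p<P}E[B'_p+52\Phi_p]\ . \tag{7}$$

Fix an optimal solution for $D$, and let $R_p^*$ be the routing cost of $D_p$ in it. Its restriction to $D_p$ is a feasible solution for the instance given to compBB. Since $\sum_pR^*_p\le R^*$,

$$\sum_{p<P}(B'_p+\sigma_pR'_p)\le\alpha\sum_{p<P}(B^*+\sigma_pR^*_p)\le\alpha(PB^*+\bar\sigma R^*)\ . \tag{8}$$

Applying Lemma 2 to each block,

$$\sum_{p<P}\Phi_p\le2\sum_{p<P}\sigma_pR'_p+32\bar\sigma R^*+16\bar\sigma PB^*\ . \tag{9}$$

Substituting (9) and (8) into (7) proves the theorem. □

### 4.2 Analysis of the Special Case with Unit Demands

When all demands are 1, the arrival order is already an order of non-increasing demand. We therefore make one change to the random order algorithm: it empties the state only when $\sigma_p\neq\sigma_{p-1}$.

**Theorem 3.** *In the random order model with unit demands, the modified algorithm satisfies $E[\mathrm{ALG}]\in\mathrm{O}(\alpha\log n)\,\mathrm{OPT}(D)$.*

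*Proof.* Conditioning on the blocks before $D_p$ fixes the state in which Prepare is called, and assumption (ii) of Lemma 3 holds. So (7) and (8) remain valid.

Consider a maximal run of calls with the same value $\sigma$, ending with the call on $D_p$. It processes $m<2^{p+1}$ requests, so $\sigma\ge2\log2m$ and Lemma 2 applies to the whole run. The values of $\sigma$ in different runs are distinct powers of two, and their sum is at most $2\bar\sigma$. Thus (9) improves to

$$\sum_{p<P}\Phi_p\le2\sum_{p<P}\sigma_pR'_p+32\bar\sigma R^*+32\bar\sigma B^*\ .$$

Together with (7) and (8), this proves the theorem. □

If the requests also share a sink and the distributions are known, hubs are unnecessary. We buy an $\alpha$-approximate solution for the sample and then serve greedily. For the OCFL, we open the facilities and buy the tree of an $\alpha$-approximate CFL solution for the sample, and assign each client to its closest open facility.

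**Theorem 4.** *In the known distribution model, with one sample from each distribution, this algorithm is $(3\alpha+256)$-competitive for the OBB with unit demands and a common sink $r$, and for the OCFL. Using the 4-approximation of [2], the OCFL has a polynomial-time algorithm with constant ratio in this model.*

*Proof.* For the OBB let $d$ be the shortest path distance under $c+\ell$, and identify each request with its source. For a sample point $a$, let $\lambda_a$ be its path length or assignment distance in the sample solution. Let $R'=\sum_a\lambda_a$, and let $B'$ be the rest of the cost of that solution. A real point $v$ pays at most $d(v,r)$, and at most $d(v,a)+\lambda_a$ for every sample point $a$.

Draw two independent inputs $D^1$ and $D^2$, and let a fair coin decide which of their $i$-th points is the sample. Optimal solutions for $D^1$ and $D^2$ together connect all $2n$ points to $r$ with $d$-length at most $\mathrm{OPT}(D^1)+\mathrm{OPT}(D^2)$. For the OCFL this uses $M\ge1$. Traversing a spanning tree gives an ordering $v_1,\dots,v_{2n},v_{2n+1}=r$, independent of the coins, such that

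$$\sum_kd(v_k,v_{k+1})\le2\,\mathrm{OPT}(D^1)+2\,\mathrm{OPT}(D^2)\ . \tag{10}$$

Scan this ordering. A real point joins a queue, a sample point removes three points from the queue (or all, if there are fewer), and $r$ removes those left at the end. Let $Q_k$ be the size of the queue after $v_k$. Sending each real point to the point that removes it shows that

$$\mathrm{ALG}\le B'+3R'+\sum_kQ_k\,d(v_k,v_{k+1})\ . \tag{11}$$

The value $Q_k$ is the maximum, over all suffixes of $v_1,\dots,v_k$ including the empty one, of the number of real points minus three times the number of sample points. For a suffix of size $x$, this difference is at most $x$, and it is positive only if more than $3x/4$ of the points are real.

A pair contained in the suffix contributes exactly one real point. The other points of the suffix are real independently with probability $1/2$. By Hoeffding's inequality, the difference is positive with probability at most $e^{-x/8}$. So, given $D^1$ and $D^2$,

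$$E[Q_k]\le\sum_{x\ge1}xe^{-x/8}<64\ .$$

The theorem follows from (10) and (11). □

## 5 Lower Bounds

Our constructions combine the dyadic requests of Imase and Waxman [5] with priorities [13], which are enforced by demands as in [14]. Geometric multiplicities, as in [15], control the random order. A paid path with free connectors also underlies the integrality gap in [10].

Both constructions use the following parts. Fix an integer $h\ge1$ and a sink $r$.

A *line* is a path with vertices at positions $0,1,\dots,2^h$, whose edges have cost 1 and length 0. Position 0 is $r$, and different lines share no other vertex.

A position $x$ with $0<x<2^h$ has *depth* $i$ and *gap* $g(x)=2^{h-i}$ if it is an odd multiple of $2^{h-i}$. There are $2^{i-1}$ positions of depth $i$, so

$$\sum_xg(x)=h2^{h-1}\ . \tag{12}$$

The *window* of $x$ is the set of positions $x'$ with $|x'-x|<g(x)$. It contains $2^\delta$ positions of depth $i+\delta$ for each $0\le\delta\le h-i$, and nothing else.

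The other vertices are *terminals*, each with an integer *priority*. Let $K=n2^h$. A terminal of priority $k$ is joined to lines by *access edges* of cost 0 and length $K^{-k}/n$. A request from it goes to $r$ and has demand $K^k$. Thus a request pays $1/n$ to cross an access edge of its own priority, and at least $2^h$ to cross one of lower priority. Inputs are padded to size $n$ with trivial requests from $r$ to $r$.

### 5.1 Random Order

Fix $b\ge1$. A *slot* is a pair $a=(x,k)$ with $0<x<2^h$ and $1\le k\le b$. The slot $(x',k')$ *dominates* $(x,k)$ if $x'$ is in the window of $x$ and $k'\ge k$. In particular, every slot dominates itself.

Let $W$ be the number of slots. A *naming* $\omega$ gives each slot a name in $\{1,\dots,W\}$. The graph has one line for each naming. For each slot $(x,k)$ and each assignment of names to the slots that it dominates, the graph has a terminal of priority $k$. This terminal is joined to position $x$ of every line whose naming agrees with the assignment, and we say that it has position $x$.

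The adversary draws a uniformly random naming $\omega^*$. A *request of slot $a$* is a request from the terminal of $a$ that agrees with $\omega^*$. All such requests can use the line of $\omega^*$, so

$$\mathrm{OPT}\le2^h+1\ . \tag{13}$$

Given a sequence of slots, call a slot *timely* if it occurs, and its first occurrence precedes all occurrences of the other slots that dominate it.

**Lemma 4.** *For every fixed sequence of slots and every online algorithm,*

$$E[\mathrm{ALG}]\ge\frac12\sum_{(x,k)\text{ timely}}g(x)\ .$$

*Proof.* Let $a=(x,k)$ be timely, and consider the path of its first request. Call a line *suitable* if its naming gives $a$ the name $\omega^*(a)$. If the path uses an access edge of priority below $k$, the request pays at least $2^h\ge g(x)$.

Otherwise, follow the path until it first leaves the window of $x$. Every terminal on this part belongs to a slot that dominates $a$. So the lines joined to such a terminal all give $a$ the same name. The first line is suitable, and hence so is every line on this part. Access edges keep the position and line edges change it by one. So the path contains at least $g(x)$ edges of suitable lines.

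In both cases the request pays at least $g(x)-Z_a$, where $Z_a$ is the number of edges of suitable lines bought earlier. As $a$ is timely, the earlier requests are independent of $\omega^*(a)$. So each line edge bought earlier is on a suitable line with probability $1/W$, and $E[Z_a]\le E[\mathrm{ALG}]/W$. Summing over the at most $W$ timely slots gives

$$E[\mathrm{ALG}]\ge\sum_{(x,k)\text{ timely}}g(x)-E[\mathrm{ALG}]\ .$$

□

Taking $h=1$, $b=n$ and the slots in order of increasing priority recovers the $\Omega(n)$ bound for adversarial order. For random order, we choose multiplicities so that every slot is timely with constant probability.

**Theorem 5.** *In the random order model every randomized algorithm for the OBB has ratio $\Omega(\log^2n)$, even with a single sink. With unit demands it has ratio $\Omega(\log n)$.*

*Proof.* For each slot $a=(x,k)$, where $x$ has depth $i$, include $\mu(a)=4^{h-i}2^{b-k}$ copies of its request. This gives at most $4^h2^b$ requests. The slots that dominate $a$, including $a$ itself, have total multiplicity at most

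$$\mu(a)\Big(\sum_{\delta\ge0}2^\delta4^{-\delta}\Big)\Big(\sum_{\delta\ge0}2^{-\delta}\Big)=4\mu(a)\ .$$

So in random order $a$ is timely with probability at least $1/4$. The sequence of slots is independent of $\omega^*$. By Lemma 4 and (12),

$$E[\mathrm{ALG}]\ge\frac18\,bh2^{h-1}\ .$$

The same inequality holds for some fixed $\omega^*$. By (13), the ratio is at least $bh/32$.

For the first claim take $b=h=\lfloor(\log n)/3\rfloor$. For the second keep this $h$ and take $b=1$. All demands then equal $K$, and we may divide the demands and multiply the lengths by $K$. □

### 5.2 A Known Distribution

**Theorem 6.** *In the known distribution model every randomized algorithm for the OBB with arbitrary demands has ratio $\Omega(\log n)$, even with a single sink and $\pi_1=\dots=\pi_n$.*

*Proof.* Let $h=\lfloor\log n\rfloor$. For each $1\le i\le h$ and each name $\nu\in\{1,\dots,n^2\}$, create a terminal $(i,\nu)$ of priority $h+1-i$. Create one line for each assignment $\omega$ of names to the positions $1,\dots,2^h-1$. On this line, join each position $x$ of depth $i$ to the terminal $(i,\omega(x))$.

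To draw a request, choose $x\in\{1,\dots,n\}$ and a name $\nu$ uniformly and independently. If $x\ge2^h$, the request is trivial. Otherwise it comes from $(i,\nu)$, where $i$ is the depth of $x$.

The path of a request from $(i,\nu)$ enters some line at a position of depth $i$. All other access edges in the window of this position have lower priority. So the request either pays at least $2^h$, or uses $2^{h-i}$ edges of a line joined to $(i,\nu)$.

Each line is joined to at most $n$ terminals, and $\nu$ is independent of the past. So a previously bought line edge lies on a line joined to $(i,\nu)$ with probability at most $1/n$. By (12), the expected payment for each request is at least $(h2^{h-1}-E[\mathrm{ALG}])/n$. Summing over the requests,

$$E[\mathrm{ALG}]\ge h2^{h-2}\ . \tag{14}$$

We now bound the optimum. Let $X_i$ be the number of requests from terminals $(i,\cdot)$. It is binomial with mean $2^{i-1}$, so its variance is at most $2^{i-1}$. One line can serve any $2^{i-1}$ of these requests, for all $i$ simultaneously. Hence $T=\max_i\lceil X_i/2^{i-1}\rceil$ lines suffice, and

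$$E[T]\le2+\sum_{i}\frac{E\,|X_i-2^{i-1}|}{2^{i-1}}\le2+\sum_{i\ge1}2^{-(i-1)/2}<5.5\ .$$

Thus $E[\mathrm{OPT}]\le5.5\cdot2^h+1\le6\cdot2^h$. By (14), the ratio is at least $h/24$. □

## 6 Conclusion and Future Work

For undirected graphs with edge costs and arbitrary demands, the competitive ratio of the OBB falls from $\Theta(n)$ in adversarial order to $\Theta(\log^2n)$ in random order, and to $\Theta(\log n)$ with known distributions. With unit demands the random order ratio is $\Theta(\log n)$. The OCFL has a constant ratio with known distributions.

We leave three questions open. First, Theorems 1 and 3 reach $\mathrm{O}(\log n)$ with exact offline solutions, and give only $\mathrm{O}(\log^2n)$ when combined with [10]. Can the optimal ratios be reached in polynomial time? Second, what is the ratio for known distributions, unit demands and arbitrary pairs? We prove only the upper bound $\mathrm{O}(\log n)$. Third, do the lower bounds of Section 5 for arbitrary demands persist on graphs of size polynomial in $n$?
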